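# The Asymptotic Risk of Principal Component Regression: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gedon, Ribeiro and Schön (2024) give a formula for the high-dimensional risk of Principal Component Regression (PCR) in a latent factor model. We present a short proof that imports no result about spiked random matrices. In the scaling of their model, linear algebra and two textbook facts about Gaussian matrices give the formula for every number of retained components. We also treat spikes of fixed size below, at and above the phase transition, using an exact identity obtained by rotating two coordinates. For such spikes the formula holds precisely when the retained fraction of components tends to zero or one. In the other cases it overestimates the risk, and the same proof gives the correct limit.

## 1. Introduction

The risk of least squares peaks when there are about as many features as samples (Belkin et al., 2019; Hastie et al., 2022). The peak is caused by small eigenvalues of the sample covariance. PCR discards these eigenvalues, and Theorem 2 of Gedon et al. (2024) quantifies the resulting risk.

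Their derivation relies on the limit theorems for outlying sample eigenvalues and their eigenvectors. It also has a step, described there as informal, which spreads the rest of each spike uniformly over the other sample eigenvectors. Later rigorous analyses of PCR with fixed spikes use the outlier theorems together with resolvent asymptotics (Green & Romanov, 2025; Lecoiu et al., 2026).

Our contribution is a *complete proof without these tools*. It rests on three observations.

1. The spikes do not affect the limiting variance, whatever their size.
2. In the scaling of Gedon et al., the spikes grow with the dimension. The rescaled sample covariance is then consistent in operator norm, which determines the bias.
3. For spikes of fixed size, one integration by parts determines how a spike is spread over the sample eigenvectors.

The first two observations prove the theorem in its original scaling. The third covers the phase transition and shows exactly when uniform spreading gives the right answer.

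## 2. Background and problem

We write $e_i$ for the canonical basis vectors, $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, and $x_+=\max(x,0)$.

### 2.1. Data generating process

Fix $d\ge1$, a matrix $C_z=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$, a nonzero $\theta\in\mathbb R^d$, and $\sigma_\varepsilon>0$. Let $W=[e_1,\dots,e_d]\in\mathbb R^{p\times d}$.

**Definition 1.** In the *latent factor model* we observe $n$ independent copies of
$$x=r_wWz+\xi,\qquad y=\theta^\top z+\varepsilon,$$
where $z\sim\mathcal N(0,C_z)$, $\xi\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent. The spikes are *growing* if $r_w\to\infty$ and *fixed* if $r_w>0$ is constant.

Gedon et al. set $r_w^2=\rho_xp/\operatorname{Tr}C_z$ for a signal-to-noise ratio $\rho_x$, which gives growing spikes. They also discuss eigenvalues on both sides of the phase transition, which is the setting of fixed spikes. We treat both.

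Put $h_i=r_w^2a_i$, $\lambda_i=1+h_i$ and $H=\operatorname{diag}(h_i)$. Gaussian conditioning gives $x\sim\mathcal N(0,C)$ and $y=\beta^\top x+\nu$, where $\nu\sim\mathcal N(0,\sigma_\nu^2)$ is independent of $x$ and
$$C=I_p+WHW^\top,\quad \beta=W\bar\beta,\quad \bar\beta_i=\frac{r_wa_i\theta_i}{\lambda_i},\quad \sigma_\nu^2=\sigma_\varepsilon^2+\sum_{i\le d}\frac{a_i\theta_i^2}{\lambda_i}.\tag{1}$$
The data matrix is therefore $X=GC^{1/2}$, where $G\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1)$ entries.

### 2.2. Random matrix theory background

Let $p/n\to\gamma\in(0,\infty)$ and $\gamma_\pm=(1\pm\sqrt\gamma)^2$. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $G^\top G/n$. We cite three standard results, none of which involves spikes.

**(F1) Marčenko–Pastur law** (Bai & Silverstein, 2010, Chapter 3). Almost surely, $\frac1p\sum_j\delta_{\ell_j}$ converges weakly to the law $F_\gamma$. This law has density $\sqrt{(\gamma_+-s)(s-\gamma_-)}/(2\pi\gamma s)$ on $[\gamma_-,\gamma_+]$ and mass $(1-1/\gamma)_+$ at zero. For $t\ge\gamma_+$,
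$$\int\frac{dF_\gamma(s)}{t-s}=\frac{t-1+\gamma-\sqrt{(t-1-\gamma)^2-4\gamma}}{2\gamma t}.\tag{2}$$

**(F2) Extreme singular values** (Davidson & Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-t^2/2}$, the $\min(n,m)$ singular values of an $n\times m$ standard Gaussian matrix lie in $[\,|\sqrt n-\sqrt m|-t,\ \sqrt n+\sqrt m+t\,]$.

**(F3) Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). If $\varphi$ is $c$-Lipschitz in the Frobenius norm, then $\mathbb P(|\varphi(G)-\mathbb E\varphi(G)|>t)\le2e^{-t^2/(2c^2)}$.

Define the upper quantile $q(u)\in[\gamma_-,\gamma_+]$ by $F_\gamma([q(u),\gamma_+])=u$ for $0\le u\le\min(1,1/\gamma)$. For larger $u$ put $q(u)=\gamma_-$. For each spike let
$$\mu_i=\lambda_i+\frac{\gamma\lambda_i}{h_i},\qquad \omega_i=\frac{(h_i-\gamma/h_i)_+}{h_i+\gamma},\qquad w_i(s)=\frac{\mu_i-\lambda_i}{\mu_i-s}.\tag{3}$$
Note that $\mu_i=1+\gamma+h_i+\gamma/h_i\ge\gamma_+$. At $t=\mu_i$ the square root in (2) equals $|h_i-\gamma/h_i|$, so
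$$\int w_i\,dF_\gamma=\frac{\gamma+\min(h_i,\gamma/h_i)}{\gamma+h_i}=1-\omega_i.\tag{4}$$

### 2.3. Problem formulation

**PCR model.** Let $\hat C=X^\top X/n$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ and orthonormal eigenvectors $\hat v_j$. With $\hat V=[\hat v_1,\dots,\hat v_k]$, let $\hat\theta$ be the least squares coefficient of the responses on $X\hat V$. Write $\Phi=\hat V\hat V^\top$ and $\Pi=I_p-\Phi$. Components with eigenvalue zero do not change the fit, so we take $1\le k\le\min(n,p)$.

**Risk.** The risk is $R(\hat\theta)=\mathbb E_{(x_0,y_0)}(y_0-\hat\theta^\top\hat V^\top x_0)^2$ for a new observation $(x_0,y_0)$. The expectation $\mathbb E_\nu$ is over the training noise, given $X$.

**Asymptotic regime.** Throughout, $n\to\infty$, $p/n\to\gamma$ and $k/p\to\tau$. Either $k>d$ for all $n$, or $k\le d$ is constant. If $k<d$ we require $a_k>a_{k+1}$, which is weaker than the simple spikes assumed by Gedon et al.

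**The formula.** Equations (5)–(7) of Gedon et al. define the squared bias $B(P_k)$ and the variance $\mathrm{Var}_\gamma$. After collecting terms, they read
$$P_k=\operatorname{diag}\Big(\mathbf 1_{\{i\le k\}}\,\omega_i+\frac{(k-d)_+}{p-d}(1-\omega_i)\Big)_{i\le d},\tag{5}$$
$$B(P)=\bar\beta^\top\big[(I_d-P)+(I_d-P)H(I_d-P)\big]\bar\beta,\tag{6}$$
$$\mathrm{Var}_\gamma=\frac{\sigma_\nu^2}{n}\bigg(\sum_{i\le\min(k,d)}\frac{(P_k)_{ii}h_i+1}{\mu_i}+(p-d)\int_{s_c}^{\gamma_+}\frac{dF_\gamma(s)}s\bigg),\tag{7}$$
where $s_c=q\big((k-d)_+/(p-d)\big)$.

They write $(e_i^\top\hat v_i)^2$ in place of $\omega_i$. For simple spikes the difference tends to zero, by Lemma 3 below with $k=i$ and $k=i-1$, so either reading may be used. Their equation (2) for this limit misprints $\lambda_i-1$ as $\lambda_i+1$ in the denominator.

## 3. Analysis of in-distribution risk

### 3.1. Risk of PCR

All proofs are in Appendix A. We begin with the bias–variance decomposition.

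**Lemma 1** (Expected risk). Let $M=W^\top\Phi W$ and
$$V_1=\frac1n\sum_{j\le k}\frac1{\hat\lambda_j},\qquad V_2=\frac1n\sum_{i\le d}h_i\sum_{j\le k}\frac{(e_i^\top\hat v_j)^2}{\hat\lambda_j}.$$
Then $\mathbb E_\nu[R(\hat\theta)]=B(M)+\sigma_\nu^2(V_1+V_2)+\sigma_\nu^2$.

The limit of the variance requires no information about individual eigenvectors.

**Lemma 2** (Variance). Almost surely,
$$V_1+V_2\to J:=\gamma\int_{q(\tau)}^{\gamma_+}\frac{dF_\gamma(s)}s.$$
The limit is finite unless $\gamma=\tau=1$.

It remains to find the $d\times d$ matrix $M$.

**Lemma 3** (Eigenvector shift). Almost surely $M\to P^\star$, where
$$P^\star=\begin{cases}\operatorname{diag}\big(\mathbf 1_{\{i\le k\}}\big)&\text{for growing spikes},\\[3pt] \operatorname{diag}\big(\mathbf 1_{\{i\le k\}}\,\omega_i+\int_{q(\tau)}^{\gamma_+}w_i\,dF_\gamma\big)&\text{for fixed spikes}.\end{cases}\tag{8}$$

**Asymptotic PCR risk.** The three lemmas combine to give the main result.

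> **Theorem 1** (Asymptotic PCR risk).
>
> (a) Suppose that the spikes are growing, or that they are fixed and $\tau\in\{0,1\}$. Then almost surely
> $$\mathbb E_\nu[R(\hat\theta)]-\big(B(P_k)+\mathrm{Var}_\gamma+\sigma_\nu^2\big)\to0.\tag{9}$$
> When $\gamma=\tau=1$, this is to be read as saying that both terms tend to infinity.
>
> (b) Suppose that the spikes are fixed and $0<\tau<1$. Then (9) holds with $P^\star$ in place of $P_k$. It fails with $P_k$, because $B(P_k)-B(P^\star)$ has a positive limit.

Part (a) contains Theorem 2 of Gedon et al. in the scaling of their Definition 1, for every $\tau$. In that scaling the limit simplifies to
$$\mathbb E_\nu[R(\hat\theta)]\to\sum_{k<i\le d}a_i\theta_i^2+\sigma_\varepsilon^2(1+J).\tag{10}$$
Part (a) also covers fixed spikes of any size whenever $k=o(n)$, in particular for constant $k$. Part (b) shows that the formula extends no further. The weight $w_i$ is increasing, so the leading bulk eigenvectors carry more of a spike than the uniform share used in (5).

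### 3.2. Risk of baseline methods

The choice $k=\min(n,p)$ gives minimum-norm least squares. We recover its familiar interpolation peak (Hastie et al., 2022).

**Corollary 1** (Full regression). For $k=\min(n,p)$ and $\gamma\ne1$, almost surely
$$\mathbb E_\nu[R(\hat\theta)]=\gamma(\gamma-1)_+\sum_{i\le d}\frac{\lambda_i\bar\beta_i^2}{(h_i+\gamma)^2}+\sigma_\nu^2\,\frac{\min(\gamma,1)}{|1-\gamma|}+\sigma_\nu^2+o(1).$$

## 4. Analysis of covariate-shifted risk

Let the test observation have another fixed, positive diagonal latent covariance $C_{z,T}$. Define $H_T$, $C_T$, $\beta_T$, $\bar\beta_T$ and $\sigma_T^2$ from it as in (1). Let $\mathrm{Var}_{\gamma,T}$ be (7) with $(H_T)_{ii}$ in place of $h_i$ in the numerator, and let
$$B_T(P)=\bar\beta_T^\top(I_d+H_T)(\bar\beta_T-2P\bar\beta)+\bar\beta^\top(P+PH_TP)\bar\beta.$$
These are the quantities in Theorem 4 of Gedon et al.

**Corollary 2** (Covariate shift). With the same convention at $\gamma=\tau=1$, the test risk satisfies almost surely
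$$\mathbb E_\nu[R(\hat\theta)]-\big(B_T(P^\star)+\mathrm{Var}_{\gamma,T}+\sigma_T^2\big)\to0.$$
In the cases of Theorem 1(a), $P^\star$ may be replaced by $P_k$.

## 5. Numerical example

The gap in Theorem 1(b) can be computed by hand. Take $d=1$, $a_1=\theta=r_w=1$, $p=2n$ and $k=n$. Then $\bar\beta=1/2$, $\omega_1=0$ and $w_1(s)=4/(6-s)$. Only the null space is discarded, so
$$1-P^\star=w_1(0)\,F_2(\{0\})=\tfrac13,\qquad\text{whereas}\qquad 1-P_k\to\tfrac12.$$
The true squared bias tends to $1/9$, while $B(P_k)\to3/16$.

## 6. Related work

**PCR analysis.** The formula (5)–(7) and the reduction of the bias to a $d\times d$ matrix are due to Gedon et al. (2024). The closest rigorous work is by Green & Romanov (2025). They find the limiting risk for general bounded spectra, including fixed spikes, so the limit in Theorem 1(b) is not new. Their proof computes two-resolvent traces, inverts a two-dimensional Stieltjes transform and uses the outlier theorems.

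For the spiked model, Lecoiu et al. (2026) reach the PCR risk through deterministic equivalents, known outlier locations and a smoothing of the cutoff. They exclude critical spikes. The fixed-aspect formulas of Zhao (2026) also build on outlier and overlap theory. Our argument needs none of these inputs.

Hucker & Wahl (2023) prove finite-sample risk bounds. Our inequality (13) is a simple instance of the change-of-norm argument in their Section 3.2.

**Spiked covariance model.** The limits $\mu_i$ and $\omega_i$ are those of Baik & Silverstein (2006) and Paul (2007). The weight $w_i$ has the form found by Ledoit & Péché (2011). Noiry (2021) obtains the spectral measure in the direction of a spike from resolvent limits and reads off the outlier from its atom. We adopt this viewpoint but derive the measure differently. For growing spikes we use the classical perturbation argument of Davis & Kahan (1970), which is standard for factor models (Fan et al., 2013).

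**Integration by parts.** Differentiating an integral along a symmetry is an old device, known in physics as a Ward identity. Its relatives in statistics include the Wishart identity of Haff (1979) and the equivariant van Trees inequality of Wahl (2021). We are not aware of an earlier use of it to obtain (8).

## 7. Conclusion

**Summary.** In its original scaling, the risk formula follows from interlacing, one matrix inequality and consistency in operator norm. For fixed spikes, a rotation identity replaces the theory of outliers and identifies the exact range in which the formula holds. In both settings the limiting risk is finite unless $\gamma=\tau=1$. Discarding any positive fraction of the components therefore removes the divergence at $\gamma=1$.

**Limitations and future work.** As in Gedon et al., the data are Gaussian, the feature noise is isotropic and $d$ is fixed. The rotation identity uses the Gaussian density. It does not replace the analysis of Green & Romanov for non-Gaussian designs or general spectra.

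## A. Proofs

The proofs follow the order of the main text. Section A.2.4 and fact (F3) are needed only for fixed spikes.

### A.1. Sample eigenvalues

By (F2) with $t=n^{1/4}$ and the Borel–Cantelli lemma, almost surely
$$\limsup\ell_1\le\gamma_+,\qquad\liminf\ell_{\min(n,p)}\ge\gamma_-,\qquad\tfrac1n(GW)^\top GW\to I_d.\tag{11}$$
We work on the event where (11) and the convergence in (F1) hold.

Let $1\le j\le\min(n,p)$ and $j/p\to u$. Every limit point $s$ of $\ell_j$ lies in $[\gamma_-,\gamma_+]$, where $F_\gamma$ has no atom. By (F1) it satisfies $F_\gamma([s,\gamma_+])=u$. Hence $\ell_j\to q(u)$.

The matrix $XX^\top-GG^\top=(GW)H(GW)^\top$ is positive semidefinite of rank at most $d$. For $j\le\min(n,p)$, Weyl's inequalities give
$$\hat\lambda_j\ge\ell_j,\qquad\text{and}\qquad\hat\lambda_j\le\ell_{j-d}\ \text{ if }j>d.\tag{12}$$
So $\hat\lambda_j\to q(u)$ whenever $d<j\le\min(n,p)$ and $j/p\to u$. Also, $\frac1p\sum_j\delta_{\hat\lambda_j}$ converges weakly to $F_\gamma$.

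### A.2. Analysis of risk

#### A.2.1. Expected risk

Lemma 1 claims that $\mathbb E_\nu[R(\hat\theta)]=B(M)+\sigma_\nu^2(V_1+V_2)+\sigma_\nu^2$.

*Proof.* Almost surely $\hat\lambda_k>0$. With $\nu\in\mathbb R^n$ the training noise, the normal equations give
$$\hat V\hat\theta=\Phi\beta+\sum_{j\le k}\frac{\hat v_j\hat v_j^\top X^\top\nu}{n\hat\lambda_j}.$$
Given $X$, the sum is centred with covariance $\frac{\sigma_\nu^2}n\sum_{j\le k}\hat v_j\hat v_j^\top/\hat\lambda_j$. Since $R(\hat\theta)=\|C^{1/2}(\beta-\hat V\hat\theta)\|^2+\sigma_\nu^2$, we get
$$\mathbb E_\nu[R(\hat\theta)]=\beta^\top\Pi C\Pi\beta+\frac{\sigma_\nu^2}n\sum_{j\le k}\frac{\hat v_j^\top C\hat v_j}{\hat\lambda_j}+\sigma_\nu^2.$$
Now insert $C=I_p+WHW^\top$, $\beta=W\bar\beta$ and $W^\top\Pi W=I_d-M$. □

#### A.2.2. Variance term

Lemma 2 claims that $V_1+V_2\to J$.

*Proof.* Write
$$V_1=\frac pn\int_0^{k/p}\frac{du}{\hat\lambda_{\lceil up\rceil}},\qquad J=\gamma\int_0^\tau\frac{du}{q(u)}.$$
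By Section A.1, the first integrand tends to $1/q(u)$ for $0<u<\tau$. It is at most $1/\ell_k$, and $\ell_k\to q(\tau)$.

We have $q(\tau)=0$ exactly when $\gamma=\tau=1$. In that case $J=\int s^{-1}dF_1(s)=\infty$, and Fatou's lemma finishes the proof. Otherwise $J<\infty$ and bounded convergence gives $V_1\to J$. It remains to show that $V_2\to0$.

Split $v\in\mathbb R^p$ as $v=v'+v''$ with $v'=WW^\top v$. Then $Xv=GC^{1/2}v'+Gv''$, and $C^{1/2}v'$ lies in the range of $W$. By (11), for large $n$ and all $v$,
$$\tfrac12\|C^{1/2}v'\|\le\frac{\|GC^{1/2}v'\|}{\sqrt n}\le\frac{\|Xv\|}{\sqrt n}+\sqrt{\ell_1}\,\|v\|.$$
Therefore $v^\top Cv=\|C^{1/2}v'\|^2+\|v''\|^2\le8\,v^\top\hat Cv+(8\ell_1+1)\|v\|^2$. With $K=8\gamma_++2$, this gives for large $n$
$$C\preceq K(\hat C+I_p),\qquad\text{and so}\qquad(\hat C+I_p)^{-1}\preceq KC^{-1}.\tag{13}$$
For $j\le k$ we have $1/\hat\lambda_j\le(1+1/\ell_k)/(1+\hat\lambda_j)$. Since $h_i/\lambda_i\le1$,
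$$V_2\le\frac{1+1/\ell_k}n\sum_{i\le d}h_i\big[(\hat C+I_p)^{-1}\big]_{ii}\le\frac{(1+1/\ell_k)Kd}n\to0.\qquad\square$$

#### A.2.3. Eigenvector shift for growing spikes

Here Lemma 3 claims that $M\to\operatorname{diag}(\mathbf 1_{\{i\le k\}})$.

*Proof.* Let $S=\hat C/r_w^2$. Since $\|C^{1/2}/r_w-WC_z^{1/2}W^\top\|\le1/r_w$, (11) gives $\|S-WC_zW^\top\|\to0$. In particular, $\|(S-a_iI_p)e_i\|\to0$ for $i\le d$.

Put $m=\min(k,d)$ and $a_{d+1}=0$, so that $a_m>a_{m+1}$. By Weyl's inequality, the $m$th and $(m+1)$th eigenvalues of $S$ tend to $a_m$ and $a_{m+1}$. Both $\Pi$ and $\Phi$ commute with $S$, so
$$\|(S-a_iI_p)e_i\|\ge\begin{cases}(a_i-a_{m+1}-o(1))\,\|\Pi e_i\|&\text{if }i\le m,\\ (a_m-a_i-o(1))\,\|\Phi e_i\|&\text{if }m<i\le d.\end{cases}$$
The second case occurs only when $k=m$. Thus $\Pi e_i\to0$ in the first case and $\Phi e_i\to0$ in the second. □

#### A.2.4. Eigenvector shift for fixed spikes

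Here Lemma 3 claims that $M\to\operatorname{diag}\big(\mathbf 1_{\{i\le k\}}\omega_i+\int_{q(\tau)}^{\gamma_+}w_i\,dF_\gamma\big)$.

*Proof.* **Step 1: rotate two coordinates.** Let $g$ be bounded and continuous on $[0,\infty)$, and put $A=g(\hat C)$. For $i,l\le d<j$ we claim the exact identity
$$\mathbb E\big[A_{li}-\delta_{li}A_{jj}\big]=\frac{nh_i}{\lambda_i}\,\mathbb E\big[A_{lj}\hat C_{ji}\big].\tag{14}$$

Let $O_t=\exp\big(t(e_ie_j^\top-e_je_i^\top)\big)$. The substitution $X\mapsto XO_t$ preserves Lebesgue measure and conjugates both $\hat C$ and $A$ by $O_t$. Hence
$$\int(O_t^\top AO_t)_{lj}\,\exp\Big(-\frac n2\operatorname{Tr}\big(C^{-1}O_t^\top\hat CO_t\big)\Big)\,dX$$
does not depend on $t$. At $t=0$ the exponential is proportional to the density of $X$, the first factor has derivative $A_{li}-\delta_{li}A_{jj}$, and the trace has derivative $2(1-1/\lambda_i)\hat C_{ji}$. Differentiating under the integral gives (14). This is allowed because $A$ is bounded and the exponential is at most $\exp(-\|X\|_F^2/(2\lambda_1))$.

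Now sum (14) over $j>d$ and multiply by $\lambda_i/(nh_i)$. We have $\gamma\lambda_i/h_i=\mu_i-\lambda_i$, and $\frac1p\mathbb E\operatorname{Tr}A\to\int g\,dF_\gamma$ by Section A.1. So the left side becomes
$$(\mu_i-\lambda_i)\Big(\mathbb EA_{li}-\delta_{li}\int g\,dF_\gamma\Big)+o(1).$$
For $j\le d$, the entry $\hat C_{ji}$ has mean $\lambda_i\delta_{ji}$ and variance $O(1/n)$. So the right side becomes
$$\mathbb E\Big[(A\hat C)_{li}-\sum_{j\le d}A_{lj}\hat C_{ji}\Big]=\mathbb E(A\hat C)_{li}-\lambda_i\,\mathbb EA_{li}+o(1).$$
Comparing the two sides yields
$$\mathbb E\big[g(\hat C)(\mu_iI_p-\hat C)\big]_{li}\to\delta_{li}\,(\mu_i-\lambda_i)\int g\,dF_\gamma.\tag{15}$$

**Step 2: divide by $\mu_i-s$.** By (4), $\pi_i=w_i\,dF_\gamma+\omega_i\delta_{\mu_i}$ is a probability measure. Let $f(s)=(1+s)^{-m}$ for an integer $m\ge1$. The function $g(s)=(f(s)-f(\mu_i))/(\mu_i-s)$ extends to a bounded continuous function on $[0,\infty)$. For this $g$, (15) reads
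$$\mathbb Ef(\hat C)_{li}\to\delta_{li}\Big(f(\mu_i)+\int\big(f-f(\mu_i)\big)w_i\,dF_\gamma\Big)=\delta_{li}\int f\,d\pi_i.\tag{16}$$

To remove the expectation, put $Y=X/\sqrt n$ and $L=(I_p+Y^\top Y)^{-1}$. Then $dL=-L(dY^\top Y+Y^\top dY)L$, with $\|L\|\le1$ and $\|YL\|\le\frac12$. Hence $\|dL\|\le\|dY\|$, and $f(\hat C)_{li}=(L^m)_{li}$ is $m\sqrt{\lambda_1/n}$-Lipschitz in $G$. By (F3) and Borel–Cantelli, almost surely (16) holds without the expectation for all $m,l,i$.

For a unit vector $b\in\mathbb R^d$, consider the probability measure $\sum_j(\hat v_j^\top Wb)^2\delta_{\hat\lambda_j}$. We have shown that its moments in the bounded variable $1/(1+s)$ converge to those of $\sum_ib_i^2\pi_i$. By the Weierstrass theorem it converges weakly. So, whenever $t$ is not an atom of any $\pi_i$,
$$N_n(t):=\sum_{j:\,\hat\lambda_j>t}W^\top\hat v_j\hat v_j^\top W\ \to\ N(t):=\operatorname{diag}\big(\pi_i((t,\infty))\big).\tag{17}$$

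**Step 3: locate the cutoff.** Let $d_+$ be the number of spikes with $h_i>\sqrt\gamma$, that is, with $\omega_i>0$. On this range $\mu_i$ increases strictly with $h_i$. The atoms of the measures $\pi_i$ are $\mu_1\ge\dots\ge\mu_{d_+}>\gamma_+$, together with $0$ if $\gamma>1$. None lies in $[\gamma_-,\gamma_+]$.

Fix $t>\gamma_+$ that is not an atom. Every unit vector $v$ in the span of $\{\hat v_j:\hat\lambda_j>t\}$ satisfies
$$t<v^\top\hat Cv\le\ell_1\,v^\top Cv\le\ell_1\big(1+h_1\|W^\top v\|^2\big).$$
Since $\ell_1\to\gamma_+<t$, the norm $\|W^\top v\|$ is bounded away from zero for large $n$. Thus $N_n(t)$ has exactly $\#\{j:\hat\lambda_j>t\}$ nonzero eigenvalues, and they are bounded away from zero. By (17), its rank eventually equals that of $N(t)$:
$$\#\{j:\hat\lambda_j>t\}=\#\{i\le d_+:\mu_i>t\}.\tag{18}$$

Suppose that $k\le d_+$, and take $t$ slightly below $\mu_k$. The count in (18) is then $k$, so eventually $M=N_n(t)$. The limit is $N(t)=\operatorname{diag}(\mathbf 1_{\{i\le k\}}\omega_i)$, which equals $P^\star$ because $\tau=0$.

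Suppose that $k>d_+$. Then $\hat\lambda_k\to q(\tau)$. For $k>d$ this was shown in Section A.1. For $k\le d$ it follows from (18) and $\hat\lambda_k\ge\ell_k\to\gamma_+=q(0)$. Hence, for each small $\eta>0$ and all large $n$,
$$N_n(q(\tau)+\eta)\preceq M\preceq N_n(q(\tau)-\eta).$$
Since $N$ is continuous at $q(\tau)$, (17) gives $M\to N(q(\tau))$. This equals $P^\star$ because $\omega_i=0$ for $i>k$. □

#### A.2.5. Asymptotic PCR risk

Theorem 1 compares the expected risk with $B(P_k)+\mathrm{Var}_\gamma+\sigma_\nu^2$.

*Proof.* **Variance term.** The sum in (7) lies in $[0,d]$, because $0\le(P_k)_{ii}\le1$ and $\mu_i\ge1+h_i$. Also $s_c\to q(\tau)$. Hence $\mathrm{Var}_\gamma/\sigma_\nu^2\to J$, which is the limit in Lemma 2. By (1), $\sigma_\nu^2$ is bounded above and away from zero. This matches the variance terms when $J<\infty$ and settles the case $\gamma=\tau=1$.

**Bias term.** By (1), $\|\bar\beta\|\le\|\theta\|/r_w$. For $0\preceq P,P'\preceq I_d$ we therefore have
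$$|B(P)-B(P')|\le\|\bar\beta\|^2(1+2h_1)\|P-P'\|\le\|\theta\|^2(r_w^{-2}+2a_1)\|P-P'\|.\tag{19}$$
The constant is bounded in $n$. Lemmas 1 and 3 now give (9) with $P^\star$ in place of $P_k$, in all cases.

**Comparison with $P_k$.** For growing spikes, $\omega_i\to1$ and so $P_k\to P^\star$. By (19), this proves (9). The limit (10) follows from $\lambda_i\bar\beta_i^2\to a_i\theta_i^2$ and $\sigma_\nu^2\to\sigma_\varepsilon^2$.

For fixed spikes, (4) gives
$$(P^\star-P_k)_{ii}\to\int_{q(\tau)}^{\gamma_+}w_i\,dF_\gamma-\tau\int w_i\,dF_\gamma.$$
This is zero for $\tau\in\{0,1\}$, which completes (a). For $0<\tau<1$ it is positive, because $w_i$ is strictly increasing on $[0,\gamma_+)$ and $[q(\tau),\gamma_+]$ carries the top fraction $\tau$ of $F_\gamma$. For diagonal $P$,
$$B(P)=\sum_{i\le d}\bar\beta_i^2\big[(1-P_{ii})+h_i(1-P_{ii})^2\big].\tag{20}$$
Each bracket is strictly decreasing in $P_{ii}\in[0,1]$, and $\bar\beta\ne0$. This proves (b). □

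#### A.2.6. Risk of baseline methods

Corollary 1 evaluates the limit at $k=\min(n,p)$.

*Proof.* Here $q(\tau)=\gamma_-$, so
$$J=\frac1{2\pi}\int_{\gamma_-}^{\gamma_+}\frac{\sqrt{(\gamma_+-s)(s-\gamma_-)}}{s^2}\,ds=\frac12\Big(\frac{1+\gamma}{|1-\gamma|}-1\Big)=\frac{\min(\gamma,1)}{|1-\gamma|}.$$
For fixed spikes, (4) gives $1-P^\star_{ii}=w_i(0)F_\gamma(\{0\})=(\gamma-1)_+/(h_i+\gamma)$. Inserting this in (20) gives the stated bias. For growing spikes, $B(P^\star)=0$ and the stated bias tends to zero. □

### A.3. Analysis under covariate shift

Corollary 2 compares the test risk with $B_T(P^\star)+\mathrm{Var}_{\gamma,T}+\sigma_T^2$.

*Proof.* The computation in Section A.2.1 gives the squared bias $(\beta_T-\Phi\beta)^\top C_T(\beta_T-\Phi\beta)=B_T(M)$. The norms of $\bar\beta$ and $\bar\beta_T$ are at most $\|\theta\|/r_w$, and $\|H_T\|=O(r_w^2)$. So, as in (19), $B_T$ is Lipschitz uniformly in $n$, and Lemma 3 applies.

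In the variance, $V_1$ is unchanged. Each $h_i$ in $V_2$ and in the numerator of (7) is multiplied by the constant $(C_{z,T})_{ii}/a_i$, so the bounds on these terms change only by a constant factor. Finally, $P_k\to P^\star$ in the cases of Theorem 1(a), by Section A.2.5. □
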